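# A randomized feasible interior-point method for monotone weighted linear complementarity problems over symmetric cones with $\tilde O(n^{2.372})$ operations per digit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the weighted linear complementarity problem with an arbitrary weight $w$ in the cone of any Euclidean Jordan algebra of dimension $n$. Suppose that the problem is monotone and that a strictly feasible pair is given whose Jordan product lies in the interior of the cone. We present a randomized full-step interior-point method that finds a feasible pair with $\|x\circ s-w\|_F\le\varepsilon$ in $O(n^{2.372}\Lambda\log(2\Lambda))$ operations, where $\Lambda$ is logarithmic in $1/\varepsilon$, the size of the weight and the conditioning of the starting point. Operations are counted in exact real arithmetic, with spectral decompositions at their usual cubic cost. Up to logarithmic factors, this is the familiar bound for solving a single dense Newton system. The method extends to Cartesian $P_*(\kappa)$ problems with nearly linear dependence on $1+\kappa$, and it is deterministic when all simple components have rank at most three. The main tool is a Hilbert–Schmidt self-concordance inequality for the inverse Lyapunov map that is uniform in the weight.

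**Keywords:** weighted linear complementarity problem, Euclidean Jordan algebra, interior-point method, low-rank updates, arithmetic complexity

**AMS Subject classification:** 90C51, 90C33, 68Q25

## 1. Introduction

In the weighted linear complementarity problem (WLCP) of Potra [26], two elements $x,s$ of a cone must satisfy a linear system together with $x\circ s=w$, where $w$ is a prescribed weight. For $w=0$ this is the ordinary complementarity problem, and nonzero weights model, for example, Fisher market equilibria. Over the nonnegative orthant, Potra analyzed two interior-point methods (IPMs), Asadi et al. [2] gave a full-Newton step method, and E.-Nagy et al. [9] developed a parabolic target-space method. For matrices, Monteiro and Pang [24] studied the underlying interior-point map, and Mohammad-Nezhad et al. [23] recently studied the limiting behavior of its weighted paths. Chi et al. [6] proved existence results in Euclidean Jordan algebras (EJAs).

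Kheirfam and Aniversario [16] proposed a full Nesterov–Todd (NT) step IPM for the monotone WLCP in an EJA. With $c=x^0\circ s^0$, their main theorem states the iteration bound

$$5\Big(1+\frac{\|w-c\|_F}{\lambda_{\min}(c)}\Big)\log\frac{\lambda_{\min}(c)/2+\|w-c\|_F}{\varepsilon}.\tag{1.1}$$

Each iteration solves a new linear system of order $n$, the dimension of the algebra. The leading factor in (1.1) is unbounded, and for $w=0$ it exceeds $\sqrt r$, where $r$ is the rank.

The proof of (1.1) also identifies $x\circ s$ with the square of the NT-scaled point, which fails for noncommuting pairs. For $x=\operatorname{diag}(1,3)$ and $s=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, these two matrices have determinants $8$ and $9$. We therefore use (1.1) only for comparison.

Karmarkar [15] and Vaidya [27] showed that consecutive Newton systems in linear optimization can share most of their work. Cohen et al. [7] reduced the total cost to the then current matrix multiplication time, and van den Brand [3] derandomized their result. Similar bounds were obtained for optimization over blocks of bounded dimension [18] and over second-order cones [29]. For semidefinite optimization, Jiang et al. [14] used low-rank updates of the slack matrix, and Huang et al. [13] reached about $n^\omega+n^{9/4}$ operations per digit in our notation. These methods use the symmetric Hessian of a barrier. For a general weight, the corresponding operator is nonsymmetric and is not a quadratic representation.

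In this paper we obtain a bound of this kind for every symmetric cone and every weight in it. Let $\omega<2.3714$ be the exponent of matrix multiplication [1], let $\alpha>0.32$ be its dual exponent [28], and put

$$\omega_0=\max\Big\{\omega,\ \frac52-\frac\alpha2,\ \frac94\Big\}<2.372,\qquad \Lambda=\log\Big(3+\frac{\|c\|_F+\|w\|_F}{\min\{\varepsilon,\ \lambda_{\min}(c),\ \lambda_{\min}(x^0)\lambda_{\min}(s^0)\}}\Big).\tag{1.2}$$

As in [16], we start from a strictly feasible pair with $c$ in the interior of the cone. For a monotone problem and any fixed $\eta>0$, our randomized method uses $O(n^{\omega_0+\eta}\Lambda\log(2\Lambda))$ exact real operations in total (Theorem 1). Thus the leading factor of (1.1) enters the total work only through its logarithm.

The factor $\sqrt r$ disappears as well. With the above value of $\omega$, even a method that solves only $\sqrt r$ fresh dense systems per digit costs about $n^{2.62}$ for one semidefinite block and $n^{2.87}$ for many small blocks. We know of no earlier bound comparable to ours for general weights over symmetric cones. The theorem also covers the Cartesian $P_*(\kappa)$ class [21].

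The main new ingredient is Lemma 3. It shows that $x\mapsto-L(x)^{-1}v$ is a self-concordant monotone operator, in the spirit of [25, Chapter 7], with constants independent of the condition number of $v$. It also gives a Hilbert–Schmidt estimate, an analogue of the strong self-concordance of [17], which makes low-rank updates possible.

Several algorithmic devices are borrowed. Blockwise neighborhoods and delayed inverse updates come from [7, 18], and the dyadic schedule comes from [8, 19]. Our update is a block version of Broyden's [4], on a subspace found by the randomized range finder of [11]. In place of the potential function of [7, 18], we spread each correction over several steps.

Section 2 describes the problem, the path and the algorithm. Section 3 contains the analysis, Section 4 counts iterations and operations, and Section 5 concludes.

## 2. WLCP and its central path

We refer to [10] for EJAs. Let $\mathcal J$ be an EJA of dimension $n$, with identity $e$, cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and norm $\|\cdot\|_F$. We write $x\succeq s$ if $x-s\in\mathcal K$, and $x\succ0$ if $x\in\operatorname{int}\mathcal K$. Put

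$$L(x)y=x\circ y,\qquad P(x,y)=L(x)L(y)+L(y)L(x)-L(x\circ y),\qquad P(x)=P(x,x).$$

Every $P(x)$ maps $\mathcal K$ into itself. For linear maps, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\operatorname{sv}_k$ is the $k$th largest singular value.

Write $\mathcal J=\mathcal J_1\times\dots\times\mathcal J_N$ with simple components, called blocks, of dimensions $n_i$ and ranks $r_i$. A block of rank at least four consists of Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$. Define

$$\nu_i=n_i/r_i,\qquad \bar e=(\nu_1e_1,\dots,\nu_Ne_N),$$

where $e_i$ is the identity of $\mathcal J_i$. Since $n_i\ge r_i(r_i+1)/2$, we have

$$\nu_i\ge1,\qquad r_i\le2\nu_i,\qquad n_i\le2\nu_i^2.\tag{2.1}$$

Given linear maps $A,B$ on $\mathcal J$, $q\in\mathcal J$ and $w\in\mathcal K$, the WLCP is

$$Ax+Bs=q,\qquad x\circ s=w,\qquad x,s\in\mathcal K.\tag{2.2}$$

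We assume the Cartesian $P_*(\kappa)$ property with a known $\kappa\ge0$:

$$Aa+Bb=0\quad\Longrightarrow\quad\langle a,b\rangle\ge-4\kappa\sum_i\max\{\langle a_i,b_i\rangle,0\}.\tag{2.3}$$

The monotone case is $\kappa=0$. We are given $x^0,s^0\succ0$ with $Ax^0+Bs^0=q$ and $c=x^0\circ s^0\succ0$.

For a pair $(x,s)$ with $x\succ0$ and a target $v\succ0$, define

$$\sigma=L(x)^{-1}v,\qquad\rho=s-\sigma,\qquad H=L(x)^{-1}L(\sigma),\qquad S=H+H^*.$$

Then $x\circ s-v=x\circ\rho$, and the derivative of $\sigma$ with respect to $x$ is $-H$. The maps $H$ and $S$ are block diagonal, and $S$ is positive definite by Lemma 1 below. If $v\succeq\mu\bar e$ with $\mu>0$, we measure steps and residuals blockwise by

$$[a]_i=\Big(\frac{\langle a_i,S_ia_i\rangle}{\nu_i\mu}\Big)^{1/2},\qquad[\rho]^*_i=\Big(\frac{\langle\rho_i,S_i^{-1}\rho_i\rangle}{\nu_i\mu}\Big)^{1/2}.$$

For $y\in\mathbb R^N$ let $\|y\|_\nu^2=\sum_i\nu_iy_i^2$. Thus $\|[a]\|_\nu^2=\langle a,Sa\rangle/\mu$ and $\|[\rho]^*\|_\nu^2=\langle\rho,S^{-1}\rho\rangle/\mu$.

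We follow the feasible solutions of $x\circ s=v$ as $(v,\mu)$ moves along the two segments

$$(c,\mu_0)\ \to\ (w+\mu_1\bar e,\mu_1)\ \to\ (w+\mu_2\bar e,\mu_2),\tag{2.4}$$

where

$$\mu_0=\lambda_{\min}(c)/n,\qquad\mu_1=2(\|c\|_F+\|w\|_F),\qquad\mu_2=\min\{\mu_1,\varepsilon/(2n)\}.$$

The inequality $v\succeq\mu\bar e$ holds at the three vertices, hence along both segments. The search directions solve

$$A\Delta x+B\Delta s=0,\qquad\bar H\Delta x+\Delta s=g,\tag{2.5}$$

where $\bar H$ is a stored block diagonal approximation of $H$. Newton's method would take $\bar H=H$ and $g=-\rho$.

Let $\gamma>0$ be a sufficiently small absolute constant. Set $\chi=\sqrt{1+4\kappa}$, $h=6+\lceil\log_2\sqrt n\rceil$, $T=2^h$, and

$$\delta=\frac{\gamma}{\chi h^3},\qquad\beta=\frac{\gamma\delta}{h},\qquad\tau=8h\delta\beta,\qquad\theta=\frac{\delta\beta}4.\tag{2.6}$$

For $0<j<T$, the *level* $\ell(j)$ is the largest integer such that $2^{\ell(j)}$ divides $j$. We put $\ell(0)=h$.

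To *refresh block $i$ with parameter $k$* means the following, where we drop the block index from the operators. Along with $\bar H$ we store a matrix $F$ such that $F^*(\bar H+\bar H^*)F=I$.

- If $3k\ge n_i$, set $\bar H:=H$.
- Otherwise let $E=F^*(H-\bar H)F$, without forming this matrix. Draw an $n_i\times3k$ standard Gaussian matrix $\Omega$, and compute an orthonormal basis $Q$ of the range of $(E^*E)^pE^*\Omega$. With $V=FQ$, set
$$\bar H:=\bar H+(H-\bar H)V(V^*SV)^{-1}V^*S.\tag{2.7}$$

In both cases $\bar H$ changes by a matrix of rank at most $3k$, and $F$ is then updated. The $t$th randomized refresh of the run uses $p=\lceil h\log(2t^2\sqrt{2n}/\zeta)\rceil$, where $\zeta$ is the permitted failure probability. We call it *successful* if

$$\|E(I-QQ^*)\|\le(1+1/h)\operatorname{sv}_{k+1}(E).\tag{2.8}$$

Within a phase, a superscript $j$ denotes the value at step $j$ of that phase.

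> **Procedure Phase$(v,v',\mu)$**
>
> Put $d_i=\|v_i'-v_i\|_F/(T\nu_i\mu)$. For $j=0,\dots,T-1$:
>
> 1. Take the target $v+\frac jT(v'-v)$ and compute $\rho^j$ at the current pair.
> 2. If $j=0$, refresh every block with $k=n_i$. If $j>0$, put $M_i^j=\sum_{t=j-2^{\ell(j)}}^{j-1}m_i^t$, and refresh every block with $M^j_i\ge\beta$, using $k=k_i^j=\lceil\nu_i(M_i^j/\beta)^2\rceil$.
> 3. For each $i$, let $t\le j$ be the time of its latest refresh. Put $g_i^j=-2^{-\ell(t)}\rho_i^t$ if $j<t+2^{\ell(t)}$, and $g_i^j=0$ otherwise.
> 4. Solve (2.5) with $g=g^j$, and record $m_i^j=[\Delta x]_i+d_i/\delta$.
> 5. Take the full step $(x,s):=(x+\Delta x,s+\Delta s)$.

> **Algorithm: Full-step IPM with low-rank updates for WLCP**
>
> **Input:** $\varepsilon>0$, $\zeta\in(0,1/2]$, $\kappa$, and the starting pair.
>
> Subdivide the segments (2.4) geometrically in $\mu$, so that the values of $\mu$ at consecutive nodes differ by a factor of at most $1+\theta/3$.
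>
> **for** consecutive nodes $(v,\mu)$, $(v',\mu')$ **do** Phase$(v,v',\min\{\mu,\mu'\})$.
>
> **while** $\|x\circ s-w\|_F>\varepsilon$ **do** Phase$(w+\mu_2\bar e,\ w+\mu_2\bar e,\ \mu_2)$.

## 3. Analysis of the algorithm

The letter $C$ denotes absolute constants that do not depend on $\gamma$ and may change from line to line.

In Lemmas 1–3, $\mathcal J$ is simple of dimension $n$ and rank $r$, $\nu=n/r$, $x\succ0$ and $v\succeq e$. Put

$$G=L(x)L(\sigma)+L(\sigma)L(x)=P(x,\sigma)+L(v),$$
$$(z,u)=\langle z,Gu\rangle,\qquad|u|^2=(u,u),\qquad\pi(u)=\langle\sigma,P(u)x\rangle.$$

We use polarization in the following form. If a symmetric bilinear map on a Euclidean space has norm at most one on all pairs $(u,u)$ with $u$ a unit vector, then the same holds on all pairs of unit vectors.

**Lemma 1.** *We have $\sigma\succ0$, and the following hold for all $z,u\in\mathcal J$.*

(i) $|u|^2=2\langle x\circ u,\sigma\circ u\rangle=\pi(u)+\langle v,u^2\rangle\ge\|u\|_F^2$, *and* $S=L(x)^{-1}GL(x)^{-1}$.

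(ii) $\langle x^{-1},P(u)x\rangle\le\pi(u)$, $\ P(u)x\preceq\pi(u)x$, *and* $\pm x\circ u\preceq|u|x$. *The same holds with $\sigma$ in place of $x$.*

(iii) $|z\circ u|\le|z||u|$.

*Proof.* The map $L(x)^{-1}=\int_0^\infty P(\exp(-tx/2))\,dt$ preserves $\mathcal K$. Hence $\sigma\succeq L(x)^{-1}e=x^{-1}$, and so $x\succeq\sigma^{-1}$. In particular $\pi\ge0$. Part (i) follows by expanding $P(u)$ and $S$.

The first inequality in (ii) follows from $x^{-1}\preceq\sigma$. Every $y\in\mathcal K$ satisfies $y\preceq\langle x^{-1},y\rangle x$, because $P(x^{-1/2})y\in\mathcal K$ has trace $\langle x^{-1},y\rangle$. This gives the second inequality. For the third, take $t=|u|$ in

$$0\preceq P(te\mp u)x=t^2x\mp2t\,x\circ u+P(u)x.$$

Since $\pi(u)=\langle x,P(u)\sigma\rangle$, the roles of $x$ and $\sigma$ can be exchanged.

Finally, (ii) gives $\pi(u^2)=\langle\sigma,P(u)P(u)x\rangle\le\pi(u)^2$. Also $\langle v,u^4\rangle\le\|u\|_F^2\langle v,u^2\rangle\le\langle v,u^2\rangle^2$. Thus $|u^2|\le|u|^2$, and polarization gives (iii). ∎

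Call a trilinear form on $(\mathcal J,|\cdot|)$ *tame* if fixing any one argument at a unit vector leaves a bilinear form with operator norm at most $C$ and Hilbert–Schmidt norm at most $C\sqrt\nu$. Tameness is preserved by adding boundedly many forms, by permuting arguments, and by applying a linear map of norm at most $C$ to one argument.

**Lemma 2.** *The following forms in $(y,z,u)$ are tame:*

$$\Phi_1=(y,z\circ u),\qquad\Phi_2=\langle y,\sigma\circ P(z,u)x\rangle,\qquad\Phi_3=\langle y,x\circ P(z,u)\sigma\rangle,$$
$$\Phi_4=\big(y,\,L(x)^{-1}(L(z)L(u)-L(u)L(z))x\big).$$

*Proof.* *Operator norms.* Lemma 1(iii) bounds $\Phi_1$.

For $f=P(u)x\in\mathcal K$, the form $(a,b)\mapsto\langle\sigma,P(a,b)f\rangle$ is positive semidefinite. Applying the Cauchy–Schwarz inequality to $y$ and $e$, and then Lemma 1(ii), gives

$$\Phi_2(y,u,u)^2=\langle\sigma,y\circ f\rangle^2\le\langle\sigma,P(y)f\rangle\langle\sigma,f\rangle\le\pi(y)\pi(u)^2.$$

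Polarization bounds $\Phi_2$, and $\Phi_3$ is treated in the same way.

For a derivation $D$ of $\mathcal J$, put $y_D=L(x)^{-1}Dx$. Derivations are skew-adjoint, and $Dv=\sigma\circ Dx+x\circ D\sigma$. Therefore

$$\tfrac12|y_D|^2=\langle y_D,\sigma\circ Dx\rangle=\langle y_D,Dv\rangle-\langle Dx,D\sigma\rangle=\langle y_D,Dv\rangle+\langle\sigma,D^2x\rangle.\tag{3.1}$$

Take the derivation $D=L(z)L(u)-L(u)L(z)$ with $|z|=|u|=1$. Since $|\langle v,a\circ b\rangle|\le|a||b|$, Lemma 1(iii) gives $|\langle y_D,Dv\rangle|=|\langle v,Dy_D\rangle|\le2|y_D|$.

For the last term of (3.1) we use Macdonald's theorem [12, Section 2.4]: a polynomial identity in three variables, linear in one of them, holds in every Jordan algebra if it holds in all associative algebras with the product $(ab+ba)/2$. It yields

$$8D^2x=\mathcal Ex-(\mathcal Ee)\circ x,\qquad\mathcal E=2P(z)P(u)+2P(u)P(z)-4P(z\circ u).$$

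Indeed, in an associative algebra with $o=zu-uz$, one has $4Dx=ox-xo$ and $\mathcal Ex=-oxo$. Dropping nonpositive terms and using Lemma 1, we get

$$8\langle\sigma,D^2x\rangle=\langle\sigma,\mathcal Ex\rangle-\langle v,\mathcal Ee\rangle\le4\pi(z)\pi(u)+4\langle v,(z\circ u)^2\rangle\le8.$$

Now (3.1) gives $|y_D|\le5$, which bounds $\Phi_4$.

*Hilbert–Schmidt norms.* If $r\le3$, then $\sqrt n\le\sqrt{3\nu}$, and the operator bounds suffice. Otherwise $\mathcal J$ consists of the Hermitian $r\times r$ matrices over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$.

Call a form *elementary* if, up to the order of its arguments, it equals

$$\operatorname{Re}\operatorname{tr}\big(\phi_1(y)\phi_2(z)\phi_3(u)\big),$$

where the $\phi_k$ are real-linear maps of norm at most $C$ from $(\mathcal J,|\cdot|)$ to $(\mathbb F^{r\times r},\|\cdot\|_F)$. For fixed $X$, the form $\operatorname{Re}\operatorname{tr}(XYZ)$ in $Y,Z$ has squared Hilbert–Schmidt norm $r\dim_{\mathbb R}\mathbb F\,\|X\|_F^2\le8\nu\|X\|_F^2$. Hence elementary forms are tame.

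By Lemma 1, the following matrices and their adjoints have Frobenius norm at most $|u|$:

$$\sigma^{1/2}ux^{1/2},\qquad x^{-1/2}ux^{1/2},\qquad\sigma^{-1/2}u\sigma^{1/2},\qquad v^{1/2}u,\qquad u.$$

The form $\Phi_2$ is the symmetrization in $z,u$ of

$$\operatorname{Re}\operatorname{tr}(y\sigma zxu)=\operatorname{Re}\operatorname{tr}\big(x^{1/2}y\sigma^{1/2}\cdot\sigma^{1/2}zx^{1/2}\cdot x^{1/2}ux^{-1/2}\big).$$

So $\Phi_2$ is tame, and likewise $\Phi_3$.

For an arbitrary $Y\in\mathbb F^{r\times r}$, put

$$\iota(Y)=\big(\sigma^{1/2}Yx^{1/2},\ x^{1/2}Y\sigma^{1/2},\ v^{1/2}Y,\ Yv^{1/2}\big),$$

and note that $\|\iota(Y^*)\|_F=\|\iota(Y)\|_F$. We claim that $\Phi_1$ and $\Phi_4$ both have the form $(y,\Theta(zu))$, where $\Theta$ is linear and $|\Theta(Y)|\le C\|\iota(Y)\|_F$.

For $\Phi_1$, take $\Theta(Y)=(Y+Y^*)/2$. For $\Phi_4$, take $\Theta(Y)=y_D$, where $Da=oa-ao$ and $o=(Y-Y^*)/4$. Then

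$$|\langle y_D,Dv\rangle|\le2|y_D|\,\|v^{1/2}o\|_F,\qquad\langle\sigma,D^2x\rangle=2\|\sigma^{1/2}ox^{1/2}\|_F^2-2\|v^{1/2}o\|_F^2,$$

and the claim follows from (3.1).

Consequently $\Theta=\Theta'\iota$ for a linear map $\Theta'$ of norm at most $C$. The four components of $\iota(zu)$ are

$$\sigma^{1/2}zx^{1/2}\cdot x^{-1/2}ux^{1/2},\qquad x^{1/2}zx^{-1/2}\cdot x^{1/2}u\sigma^{1/2},\qquad v^{1/2}z\cdot u,\qquad z\cdot uv^{1/2}.$$

Applying the adjoint of $\Theta'$ to $y$ therefore writes $(y,\Theta(zu))$ as a sum of four elementary forms. ∎

The Hilbert–Schmidt bound in the next lemma is smaller by a factor $\sqrt r$ than the one implied by the operator bound.

**Lemma 3.** *Let $\dot H$ be the derivative of $H$ along $(x+ta,v+tb)$ at $t=0$, and let $m=\langle a,Sa\rangle^{1/2}+\|b\|_F$. Then*

$$\|S^{-1/2}\dot HS^{-1/2}\|\le Cm,\qquad\|S^{-1/2}\dot HS^{-1/2}\|_{HS}\le C\sqrt\nu\,m.$$

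*Proof.* By Lemma 1(i), these are the norms of the bilinear form $\langle x\circ z,\dot H(x\circ u)\rangle$ in $z,u$ with respect to $|\cdot|$.

Put $\Gamma(z,u)=L(x)^{-1}L(z)L(u)x$. We first show that $(y,\Gamma(z,u))$ is tame. The definition of $P(z,u)$ gives

$$2(y,\Gamma(z,u))=\big(y,L(x)^{-1}P(z,u)x\big)+\Phi_1(y,z,u)+\Phi_4(y,z,u).$$

The map $J=G^{-1}L(\sigma)L(x)$ satisfies $(y,Jy)=|y|^2/2$, so $J^{-1}$ has norm at most $2$. Moreover,

$$\Phi_2(y,z,u)=\big(y,JL(x)^{-1}P(z,u)x\big).$$

The first term in the expression for $2(y,\Gamma(z,u))$ is thus $\Phi_2$ with the adjoint of $J^{-1}$ applied to $y$. Tameness follows from Lemma 2.

By linearity we may treat $a$ and $b$ separately. If $a=0$, then

$$\langle x\circ z,\dot H(x\circ u)\rangle=\langle z\circ(x\circ u),L(x)^{-1}b\rangle=(G^{-1}b,\Gamma(z,u)).$$

Since $|G^{-1}b|\le\|b\|_F$, both bounds follow.

Now let $b=0$ and $a=x\circ u'$, and put $\Psi(z,u,u')=\langle x\circ z,\dot H(x\circ u)\rangle$. Since $-H$ is the derivative of $\sigma$, the form $\Psi$ is symmetric in $u,u'$. Take $u'=u$ and differentiate $x\circ\sigma=v$ twice. This gives

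$$\dot\sigma=\sigma\circ u-L(x)^{-1}Gu,\qquad x\circ\ddot\sigma=-2a\circ\dot\sigma.$$

As $\ddot\sigma=-\dot Ha$, we obtain

$$\Psi(z,u,u)=2\langle z,(x\circ u)\circ(\sigma\circ u)\rangle-2(u,\Gamma(z,u)).\tag{3.2}$$

Expansion in an associative algebra and Macdonald's theorem give

$$4(x\circ u)\circ(\sigma\circ u)=\sigma\circ P(u)x+x\circ P(u)\sigma+P(x,\sigma)u^2+P(u)(x\circ\sigma).$$

By Lemma 1(i), $W=G^{-1}L(v)$ is a contraction for $|\cdot|$. The inner product of $z$ with the right-hand side of the last identity equals

$$\Phi_2(z,u,u)+\Phi_3(z,u,u)+\Phi_1(z-2Wz,u,u)+2\Phi_1(Wu,u,z).$$

Together with (3.2), this shows that $\Psi$ is the symmetrization in $u,u'$ of a sum of five tame forms. Hence $\Psi$ is tame. Since $|u'|^2=\langle a,Sa\rangle$, the lemma follows. ∎

We now return to a general $\mathcal J$.

**Corollary 1.** *Let $x\succ0$ and $v,v^+\succeq\mu\bar e$, and fix a block $i$. Put $x^+=x+a$, $d=\|v_i^+-v_i\|_F/(\nu_i\mu)$ and $m=[a]_i+d$. There is an absolute constant $m_0>0$ such that, if $m\le m_0$, then $x_i^+\succ0$ and:*

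(i) *the map $X=S_i^{-1/2}(H_i^+-H_i)S_i^{-1/2}$ satisfies $\|X\|\le Cm$ and $\|X\|_{HS}\le C\sqrt{\nu_i}\,m$;*

(ii) $[\sigma^+-\sigma+Ha]_i^*\le Cm[a]_i+2d$.

*Moreover, $[\rho]_i^*\le1/4$ implies $\frac12\sigma_i\preceq s_i\preceq\frac32\sigma_i$.*

*Proof.* Drop the index $i$. Dividing $v,v^+,s$ by $\nu_i\mu$, we may assume that $\nu_i\mu=1$.

By Lemma 1(ii), $\pm a\preceq[a]x$, so $x_t=x+ta\succ0$ for $0\le t\le1$. Let $v_t=v+t(v^+-v)$. As long as $S/2\preceq S_t\preceq2S$, Lemma 3 bounds $S^{-1/2}\dot H_tS^{-1/2}$ by $Cm$ in operator norm and by $C\sqrt\nu\,m$ in Hilbert–Schmidt norm. For small $m_0$, integration and continuity show that this condition holds on all of $[0,1]$. This proves (i), also for every intermediate $H_t$.

Next, $\dot\sigma_t+Ha=(H-H_t)a+L(x_t)^{-1}(v^+-v)$. Since $G_t\succeq I$, the last term has dual norm at most $d$ at time $t$, and hence at most $2d$ at time $0$. Integration gives (ii).

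Finally, write $\rho=\sigma\circ u$. Then $|u|^2/2=\langle x\circ u,\rho\rangle\le|u|[\rho]^*$, so $|u|\le1/2$. Lemma 1(ii) gives $\pm\rho\preceq\sigma/2$. ∎

The next lemma shows that the low-rank refreshes keep $\bar H$ accurate.

**Lemma 4.** *Consider a phase with $v,v'\succeq\mu\bar e$, and let $j<T$. Suppose that the steps $t<j$ have been performed with $\|m^t\|_\nu\le\beta$, and that all randomized refreshes are successful. Then, after the refreshes at time $j$, every block satisfies*

$$\|S_i^{-1/2}(H_i-\bar H_i)S_i^{-1/2}\|\le\delta/2.$$

*Proof.* Fix a block and drop its index. Let $\hat E_t^-$ and $\hat E_t$ denote the displayed operator before and after the refreshes at time $t$. We have $\hat E_0=0$ and argue by induction on $j$. Note that $m^t\le\beta$, since $\nu\ge1$.

Let $X$ be the map of Corollary 1(i) for step $t$. Then

$$\hat E_{t+1}^-=Y(\hat E_t+X)Y^*,\qquad Y=S_{t+1}^{-1/2}S_t^{1/2}=U_t(I+X+X^*)^{-1/2},$$

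where $U_t$ is orthogonal. Since $\|\hat E_t\|\le1$, it follows that

$$\hat E^-_{t+1}=U_t\hat E_tU_t^*+\Delta_t,\qquad\|\Delta_t\|\le Cm^t,\qquad\|\Delta_t\|_{HS}\le C\sqrt\nu\,m^t.$$

In particular, $\|\hat E_j^-\|\le\delta/2+C\beta\le\delta$.

The update (2.7) multiplies the error on the right by $I-\Pi$, where $\Pi$ is the orthogonal projector onto the range of $S^{1/2}FQ$. The update $\bar H:=H$ multiplies it by zero. Hence, with $j'=j-2^{\ell(j)}$, there are contractions $Y_1,Y_2$ such that

$$\hat E_j^-=Y_1\hat E_{j'}Y_2+\Delta,\qquad\|\Delta\|\le CM^j,\qquad\|\Delta\|_{HS}\le C\sqrt\nu\,M^j.\tag{3.3}$$

We claim that

$$\|\hat E_j\|\le(1+1/h)\|\hat E_{j'}\|+C(\beta+\delta^2).\tag{3.4}$$

If the block is not refreshed, then $M^j<\beta$ and (3.3) gives the claim. If $\bar H:=H$, the claim is trivial.

For a randomized refresh, $k\ge\nu(M^j/\beta)^2$. Thus (3.3) yields

$$\operatorname{sv}_{k+1}(\hat E_j^-)\le\|\hat E_{j'}\|+\|\Delta\|_{HS}/\sqrt k\le\|\hat E_{j'}\|+C\beta.$$

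Since $F^*(\bar H+\bar H^*)F=I$ and $\|\hat E_j^-\|\le\delta$, we have $\|S^{1/2}F-U\|\le C\delta$ for some orthogonal $U$. Therefore

$$\|E-U^*\hat E_j^-U\|\le C\delta^2,\qquad\|\Pi-UQQ^*U^*\|\le C\delta.$$

These estimates and (2.8) give

$$\|\hat E_j^-(I-\Pi)\|\le(1+1/h)\operatorname{sv}_{k+1}(\hat E_j^-)+C\delta^2,$$

which proves (3.4).

Passing from $j$ to $j'$ removes one nonzero binary digit. So at most $h$ applications of (3.4) lead to $\hat E_0$. Hence $\|\hat E_j\|\le Ch(\beta+\delta^2)\le C\gamma\delta\le\delta/2$. ∎

**Lemma 5.** *Suppose that a phase starts from a feasible pair with $x\succ0$, and that*

$$v,v'\succeq\mu\bar e,\qquad\|d\|_\nu\le\theta,\qquad\max_i[\rho^0]_i^*\le2\tau.$$

*If all randomized refreshes are successful, then all systems (2.5) are nonsingular, $\|m^j\|_\nu\le\beta$ for all $j$, and all iterates are strictly feasible with $\frac12\sigma\preceq s\preceq\frac32\sigma$. At the end, with target $v'$, we have $\max_i[\rho^T]_i^*\le\tau$. If $v'=v$, then also*

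$$\|[\rho^T]^*\|_\nu\le\tfrac12\|[\rho^0]^*\|_\nu.$$

*Proof.* Put

$$R=\|[\rho^0]^*\|_\nu,\qquad m_*=16\chi R/T+2\|d\|_\nu/\delta.$$

Since $R\le2\tau\sqrt n\le2\tau T$, (2.6) gives $m_*\le32\chi\tau+\beta/2\le\beta$. We prove by induction that $\|m^j\|_\nu\le m_*$. Assume this for all steps before time $j$, where $0\le j\le T$.

*Movement between refreshes.* A *stretch* of block $i$ consists of the steps $t,\dots,t'-1$, where $t'\le j$, the block is refreshed at $t$, and it is not refreshed strictly between $t$ and $t'$.

Start from $u=t'-1$ and replace $u$ by $u-2^{\ell(u)}$ until $u\le t$. There are at most $h$ replacements, and each passes over steps whose total movement is $M_i^u<\beta$. Adding the last step gives

$$\sum_{u=t}^{t'-1}m_i^u\le(h+1)\beta\le2h\beta.\tag{3.5}$$

Over $h+1$ consecutive stretches the total movement is at most $4h^2\beta\le4\gamma^2$. By Corollary 1(i), the local norms of block $i$ at any two times in these stretches agree within a factor of $2$.

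*Residuals.* By (2.5), for $u<j$ we have $\rho^{u+1}=\rho^u+g^u+\xi^u$, where

$$\xi^u=(H-\bar H)\Delta x-(\sigma^{u+1}-\sigma^u+H\Delta x).$$

Lemma 4 and Corollary 1(ii) give

$$[\xi^u]_i^*\le(\delta/2+C\beta)[\Delta x]_i+2d_i\le2\delta m_i^u.\tag{3.6}$$

Let $j>0$, and let $t<j$ be the last refresh of block $i$ before time $j$. The choice of $g$ gives

$$\rho_i^j=\lambda\rho_i^t+\sum_{u=t}^{j-1}\xi_i^u,\qquad\lambda=\max\{0,\,1-(j-t)2^{-\ell(t)}\}.\tag{3.7}$$

If $\lambda>0$, then $t<j<t+2^{\ell(t)}$, so $\ell(t)>\ell(j)$. In that case, unless $t=0$, we apply (3.7) again to $\rho^t_i$. The levels increase strictly, so the process ends after at most $h+1$ stretches. By (3.5), (3.6) and the comparison of norms,

$$[\rho^j]_i^*\le2\big(2\tau+(h+1)\,4h\delta\beta\big)=(h+5)\tau\le2h\tau.\tag{3.8}$$

The same bound holds at all earlier times. Corollary 1 now gives $x\succ0$ and $\frac12\sigma\preceq s\preceq\frac32\sigma$. The linear equations are preserved by (2.5).

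*The next step.* Let $j<T$. Lemma 4 gives $\langle a_i,\bar H_ia_i\rangle\ge\frac14\langle a_i,S_ia_i\rangle$ for all $a$. Hence any solution of (2.5) satisfies

$$\frac{\langle\Delta x_i,\Delta s_i\rangle}{\nu_i\mu}\le[\Delta x]_i[g]_i^*-\tfrac14[\Delta x]_i^2\le([g]_i^*)^2.$$

Summing and using (2.3), we get

$$\tfrac14\|[\Delta x]\|_\nu^2\le\|[\Delta x]\|_\nu\|[g]^*\|_\nu+4\kappa\|[g]^*\|_\nu^2.$$

Thus $\|[\Delta x]\|_\nu\le4\chi\|[g]^*\|_\nu$. Taking $g=0$ shows that the system is nonsingular.

Group the nonzero blocks of $g^j$ by the time $t$ of their latest refresh. Since $t\le j<t+2^{\ell(t)}$, there is at most one such $t$ for each level. The group $t=0$ contributes at most $2R/T$ to $\|[g^j]^*\|_\nu$. In a group with $t>0$ we have $M_i^t\ge\beta$, so (3.8) gives

$$[g^j]_i^*\le4h\tau\,2^{-\ell(t)}\le32h^2\delta\,2^{-\ell(t)}M_i^t.$$

The triangle inequality gives $\|M^t\|_\nu\le2^{\ell(t)}m_*$, and there are at most $h$ such groups. Therefore

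$$\|m^j\|_\nu\le4\chi\Big(\frac{2R}T+32h^3\delta m_*\Big)+\frac{\|d\|_\nu}\delta=\Big(\frac12+128\gamma\Big)m_*\le m_*.$$

This completes the induction.

*The end of the phase.* Every $t<T$ satisfies $t+2^{\ell(t)}\le T$. So $\lambda=0$ in (3.7) for $j=T$, and

$$[\rho^T]_i^*\le4\delta\sum_{u=t}^{T-1}m_i^u\le8h\delta\beta=\tau.$$

If $v'=v$, then $d=0$. Extending the sum to all steps gives $\|[\rho^T]^*\|_\nu\le4\delta Tm_*=64\chi\delta R\le R/2$. ∎

## 4. Iteration and operation bounds

We count exact real arithmetic operations, comparisons, square roots and Gaussian samples at unit cost. The spectral decomposition of a Hermitian $r_i\times r_i$ matrix is charged $O(r_i^3)$ operations. The blocks are given in their standard forms, and $A,B$ are dense matrices in orthonormal coordinates. We write $O^*(f)$ for a quantity that is $O(n^\eta f)$ for every fixed $\eta>0$.

Let $\omega(b)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times n^b$ matrix. It is unchanged when the three dimensions are permuted, and it is convex in $b$ [20]. By definition, $\omega(1)=\omega$, and $\omega(b)=2$ for $b\le\alpha$.

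Put $\bar\alpha=\min\{\alpha,1/2\}$, so that $\omega_0=\max\{\omega,(5-\bar\alpha)/2\}$. The inequality $\omega(b)\le\omega_0-\frac12+\frac b2$ holds at $b=\bar\alpha$ and at $b=1$, hence in between. So if $n^{\bar\alpha}\le k\le n$ up to constant factors, a product with dimensions $n,n,k$ costs

$$O^*\big(n^{\omega_0-1/2}\sqrt k\big).\tag{4.1}$$

Inversion, Cholesky factorization and the selection of a maximal independent set of columns cost $O^*(k^\omega)$ for matrices of order $k$, by block recursion; see [5, Chapter 16]. Using the Gram matrix, an orthonormal basis for the range of an $n\times k$ matrix can thus also be found within (4.1).

**Lemma 6.** *Under the hypotheses of Lemma 5, a phase can be implemented with $O^*(\bar p\,n^{\omega_0})$ operations, where $\bar p\ge1$ bounds the exponents $p$ used in it.*

*Proof.* We show that step $j$ costs $O^*(\bar p\,n^{\omega_0-1/2}2^{\ell(j)})$. This suffices, because $\sum_{j<T}2^{\ell(j)}\le(h+1)T=O^*(\sqrt n)$.

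For $j=0$ we form $H$ and the factors $F$, and invert the matrix of (2.5). This takes $O^*(n^\omega)$ operations.

Let $j>0$ and put $k=4^{\ell(j)}$. Lemma 5 gives $\|M^j\|_\nu\le2^{\ell(j)}\beta$. Summing over the blocks refreshed at time $j$, we obtain

$$\sum\nu_i\le k,\qquad\sum k_i^j\le2k.\tag{4.2}$$

*Work inside the blocks.* Diagonalizing the matrix blocks of $x$ and computing $\sigma,\rho,m^j,M^j$ costs $O(\sum_i(r_i^3+n_i))=O(n^{3/2})$. After this, $H_i$ or $H_i^*$ can be applied to a vector in $O^*(n_i^{\omega/2})$ operations. For a matrix block this takes a bounded number of products of order $r_i$, and for the other blocks it takes $O(n_i)$ operations.

Consider a randomized refresh with parameter $k_i=k_i^j$. By (2.1), $\sqrt{n_i/2}\le\nu_i\le k_i<n_i$, so (4.1) applies with $n_i,k_i$. Computing $Q$ and (2.7) requires $O(\bar p)$ such products and $O(\bar pk_i)$ applications of $H_i$ or $H_i^*$. Since $k_in_i^{\omega/2}\le n_i^{\omega-1/2}\sqrt{k_i}$, the cost is $O^*(\bar p\,n_i^{\omega_0-1/2}\sqrt{k_i})$.

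To update $F$, use the factors in (2.7) to write, for the new $\bar H$,

$$F^*(\bar H+\bar H^*)F=I+Q_1XQ_1^*,$$

where $Q_1$ has at most $6k_i$ orthonormal columns. This matrix is positive definite by Lemma 4. Compute a Cholesky factorization $I+X=Y^*Y$ and replace $F$ by $F+FQ_1(Y^{-1}-I)Q_1^*$. This fits within the same bound.

A refresh with $3k_i\ge n_i$ costs $O^*(n_i^\omega)$, which also fits. By (4.2), all refreshes at time $j$ together cost $O^*(\bar p\,n^{\omega_0-1/2}\sqrt k)$.

*Solving (2.5) at checkpoints.* Write (2.5) as $\mathcal N_j(\Delta x,\Delta s)=f_j$, where

$$\mathcal N_j=\begin{pmatrix}A&B\\\bar H^j&I\end{pmatrix},\qquad f_j=\begin{pmatrix}0\\g^j\end{pmatrix}.$$

Let $T_0$ be the power of two with $n^{\bar\alpha}\le T_0^2<4n^{\bar\alpha}$, and call its multiples *checkpoints*. At each checkpoint we compute $\mathcal N_j^{-1}$ and $\mathcal N_j^{-1}f_j$ explicitly.

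The sum of $4^{\ell(t)}$ over the times strictly between consecutive checkpoints is at most $T_0^2$. At a checkpoint we have $T_0^2\le k=O(n)$. By (4.2), the change in $\mathcal N$ since the previous checkpoint is therefore given by factors with $O(k)$ columns. The Woodbury formula and (4.1) yield the new inverse and the solution in $O^*(n^{\omega_0-1/2}\sqrt k)$ operations.

*Solving (2.5) between checkpoints.* Let $Z$ be the inverse at the last checkpoint. Then $\mathcal N_j=Z^{-1}+UV^*$, where $U$ and $V$ collect the subsequent updates and have $O(T_0^2)=O(\sqrt n)$ columns. We store $ZU$ and $Zf_j$. The solution is

$$Zf_j-ZU(I+V^*ZU)^{-1}V^*Zf_j.$$

The inner matrix is nonsingular because $\mathcal N_j$ is. Evaluating this expression costs $O^*(\sqrt n\cdot n^{\omega/2})=O^*(n^{\omega-1/2})$.

It remains to multiply $Z$ by the $O(k)$ new columns of $U$ and by $f_j-f_{j-1}$. These vectors are supported on blocks refreshed either at time $j$ or at a time $t$ with $t+2^{\ell(t)}=j$. Such times $t$ have distinct levels below $\ell(j)$. By (4.2), the blocks concerned satisfy $\sum\nu_i\le2k$. By (2.1), their total dimension is at most $8k^2$.

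We must therefore multiply a $2n\times O(k^2)$ submatrix of $Z$ by an $O(k^2)\times O(k)$ matrix, where $k\le n^{\bar\alpha}\le\sqrt n$. Split this into $O(nk^{-2}\cdot k^{1-2\bar\alpha})$ products with dimensions $k^2,k^2,k^{2\bar\alpha}$. Each costs $O^*(k^4)$, for a total of $O^*(nk^{3-2\bar\alpha})$. Since $(1-\bar\alpha)(1-2\bar\alpha)\ge0$, we have

$$nk^{3-2\bar\alpha}\le n^{1+\bar\alpha(5/2-2\bar\alpha)}\sqrt k\le n^{2-\bar\alpha/2}\sqrt k\le n^{\omega_0-1/2}\sqrt k.$$

This proves the bound for step $j$. ∎

**Theorem 1.** *Let $\mathcal J$ be any EJA of dimension $n$, and let $w\in\mathcal K$. Assume (2.3) with a known $\kappa$, and let $(x^0,s^0)$ be strictly feasible with $x^0\circ s^0\succ0$. Fix $\eta>0$, and let $\varepsilon>0$, $\zeta\in(0,1/2]$, and $\omega_0,\Lambda$ be as in (1.2).*

*With probability at least $1-\zeta$, the Algorithm returns a strictly feasible pair with $\|x\circ s-w\|_F\le\varepsilon$ after $O((1+\kappa)\Lambda\log^8(2n))$ phases of $O(\sqrt n)$ full steps each, using*

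$$O\Big((1+\kappa)\,n^{\omega_0+\eta}\,\Lambda\,\log\frac{(1+\kappa)\Lambda}{\zeta}\Big)$$

*operations in total in the model above. The implied constants depend only on $\eta$. If every block has rank at most three, the Algorithm is deterministic and the last logarithm can be omitted.*

*Proof.* Assume first that all randomized refreshes are successful.

*Following the path.* Put $\|z\|_\circ^2=\sum_i\|z_i\|_F^2/\nu_i$. Then $\|z\|_\circ\le\|z\|_F$ and $\|\bar e\|_\circ=\sqrt n$. Since $\|w-c\|_F\le\mu_1/2$ and $\mu_0\le\mu_1/2$, consecutive nodes on either segment of (2.4) satisfy

$$\|v'-v\|_\circ\le3\sqrt n\,|\mu'-\mu|\le\theta\sqrt n\,\min\{\mu,\mu'\}.$$

Hence $\|d\|_\nu\le\theta\sqrt n/T\le\theta$ in every phase.

Initially $\rho=0$. By Lemma 5, each phase ends with blockwise residuals at most $\tau$, and the change of $\mu$ before the next phase at most doubles them. So Lemma 5 applies to all phases. Since $1/\theta=O(\chi^2h^7)$, the number of phases in the **for** loop is

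$$O\Big(\frac1\theta\Big(1+\log\frac{\mu_1}{\mu_0}+\log\frac{\mu_1}{\mu_2}\Big)\Big)=O\big((1+\kappa)h^8\Lambda\big).$$

*Termination.* In the **while** loop, $v=w+\mu_2\bar e$, and $\|v-w\|_F\le n\mu_2\le\varepsilon/2$. After $t$ phases of this loop, Lemma 5 gives $\langle\rho,S^{-1}\rho\rangle\le4^{-t}n\mu_2$. Since $S^{-1}=L(x)G^{-1}L(x)$ and $\sigma\preceq2s$,

$$\|x\circ s-v\|_F^2\le\|G\|\,\langle\rho,S^{-1}\rho\rangle\le4\operatorname{tr}(x)\operatorname{tr}(s)\,4^{-t}n\mu_1.\tag{4.3}$$

Apply (2.3) to $a=x-x^0$ and $b=s-s^0$, and use $\langle a_i,b_i\rangle\le\langle x_i,s_i\rangle+\langle x_i^0,s_i^0\rangle$. This gives

$$\langle x,s^0\rangle+\langle x^0,s\rangle\le\chi^2\big(\langle x,s\rangle+\operatorname{tr}c\big)\le\chi^2\big(\tfrac32\operatorname{tr}v+\operatorname{tr}c\big)\le3\chi^2n\mu_1.$$

By the arithmetic–geometric mean inequality,

$$4\operatorname{tr}(x)\operatorname{tr}(s)\le\frac{(3\chi^2n\mu_1)^2}{\lambda_{\min}(x^0)\lambda_{\min}(s^0)}.$$

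So (4.3) yields $\|x\circ s-v\|_F\le\varepsilon/2$ after $O(h+\Lambda+\log\chi)$ phases, by which time the Algorithm has stopped. This proves the bound on the number of phases.

*Probability and cost.* Put $Y=(E^*E)^pE^*$, and let $Q$ be an orthonormal basis of the range of $Y\Omega$. We use Theorems 9.2 and 10.5 of [11]. The first states that

$$\|(I-QQ^*)E^*\|^{2p+1}\le\|(I-QQ^*)Y\|.$$

The second states that, if the Gaussian matrix $\Omega$ has $k+k'\le n_i$ columns with $k,k'\ge2$, then

$$\mathbb E\,\|(I-QQ^*)Y\|_{HS}\le\Big(1+\frac k{k'-1}\Big)^{1/2}\Big(\sum_{l>k}\operatorname{sv}_l(Y)^2\Big)^{1/2}.$$

A randomized refresh has $3\nu_i\le3k<n_i$. This forces $r_i\ge4$ and $k\ge2$. With $k'=2k$, the expectation is at most $\sqrt{2n}\,\operatorname{sv}_{k+1}(E)^{2p+1}$.

By Markov's inequality, conditionally on the past, the $t$th randomized refresh satisfies

$$\|E(I-QQ^*)\|\le\big(2t^2\sqrt{2n}/\zeta\big)^{1/(2p+1)}\operatorname{sv}_{k+1}(E)\le(1+1/h)\operatorname{sv}_{k+1}(E)$$

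with probability at least $1-\zeta/(2t^2)$. Hence all refreshes are successful with probability at least $1-\zeta$.

There are at most $nT$ refreshes per phase, so $\bar p=O(h\log(n(1+\kappa)\Lambda/\zeta))$. Lemma 6 now gives the operation bound. If all $r_i\le3$, no randomized refresh occurs, and we may take $\bar p=1$. ∎

## 5. Concluding remarks

Given a strictly feasible start with $x^0\circ s^0\succ0$, a monotone WLCP over any symmetric cone can be solved, with high probability, in $O(n^{2.372})$ operations times factors logarithmic in the accuracy, the weight and the starting point. No commutativity or conditioning assumption on the weight is needed. For products of orthants and second-order cones of any sizes, the method is deterministic.

The gain lies in the total work: the method takes about $\sqrt n$ inexpensive steps per digit, which can exceed $\sqrt r$. The bound counts exact operations, and we have not analyzed bit complexity. We leave open whether randomization can be removed for large matrix blocks. We also do not know whether our bound can be combined with the square-root dependence on $\kappa$ obtained in [22] for unweighted problems over the orthant.

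## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *More asymmetry yields faster matrix multiplication*, Proc. SODA, 2025.

[2] S. Asadi, Z. Darvay, G. Lesaja, N. Mahdavi-Amiri, and F. Potra, *A full-Newton step interior-point method for monotone weighted linear complementarity problems*, J. Optim. Theory Appl. 186 (2020), 864–878.

[3] J. van den Brand, *A deterministic linear program solver in current matrix multiplication time*, Proc. SODA, 2020.

[4] C.G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comp. 19 (1965), 577–593.

[5] P. Bürgisser, M. Clausen, and M.A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[6] X. Chi, M.S. Gowda, and J. Tao, *The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra*, J. Global Optim. 73 (2019), 153–169.

[7] M.B. Cohen, Y.T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM 68 (2021), no. 1.

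[8] S. Dong, Y.T. Lee, and G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, Proc. STOC, 2021.

[9] M. E.-Nagy, T. Illés, Y. Nesterov, and P.R. Rigó, *Parabolic target-space interior-point algorithm for monotone weighted linear complementarity problem*, Math. Program. (2025), doi:10.1007/s10107-025-02260-x.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[11] N. Halko, P.G. Martinsson, and J.A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev. 53 (2011), 217–288.

[12] H. Hanche-Olsen and E. Størmer, *Jordan Operator Algebras*, Pitman, 1984.

[13] B. Huang, S. Jiang, Z. Song, R. Tao, and R. Zhang, *Solving SDP faster: a robust IPM framework and efficient implementation*, Proc. FOCS, 2022.

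[14] H. Jiang, T. Kathuria, Y.T. Lee, S. Padmanabhan, and Z. Song, *A faster interior point method for semidefinite programming*, Proc. FOCS, 2020.

[15] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica 4 (1984), 373–395.

[16] B. Kheirfam and I.S. Aniversario, *A full-NT step interior-point method for weighted linear complementarity problem over symmetric cones*, Commun. Comb. Optim., published online 20 June 2025.

[17] A. Laddha, Y.T. Lee, and S. Vempala, *Strong self-concordance and sampling*, Proc. STOC, 2020.

[18] Y.T. Lee, Z. Song, and Q. Zhang, *Solving empirical risk minimization in the current matrix multiplication time*, Proc. COLT, 2019.

[19] Y.T. Lee and S. Vempala, *Tutorial on the robust interior point method*, arXiv:2108.04734, 2021.

[20] G. Lotti and F. Romani, *On the asymptotic complexity of rectangular matrix multiplication*, Theoret. Comput. Sci. 23 (1983), 171–185.

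[21] Z. Luo and N. Xiu, *Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones*, Sci. China Ser. A 52 (2009), 1769–1784.

[22] H. Ma, L.A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[23] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[24] R.D.C. Monteiro and J.S. Pang, *On two interior-point mappings for nonlinear semidefinite complementarity problems*, Math. Oper. Res. 23 (1998), 39–60.

[25] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[26] F.A. Potra, *Weighted complementarity problems—a new paradigm for computing equilibria*, SIAM J. Optim. 22 (2012), 1634–1654.

[27] P.M. Vaidya, *Speeding-up linear programming using fast matrix multiplication*, Proc. FOCS, 1989.

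[28] V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *New bounds for matrix multiplication: from alpha to omega*, Proc. SODA, 2024.

[29] M. Wei and G. Ye, *Solving second-order cone programs deterministically in matrix multiplication time*, preprint, 2023.
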